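\documentclass[11pt]{article}
\usepackage[a4paper,total={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newcommand{\SC}{\mathsf{SC}}
\newcommand{\PoS}{\mathsf{PoS}}
\newcommand{\Var}{\mathsf{Var}}
\setlist[enumerate]{label=(\roman*)}

\title{A Short Proof of the Price of Stability\\ for Differentially Private Data Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bassily, Donahue, Sen, Zhao and Ziani determined how much a data-sharing coalition loses when its members choose their own differential privacy levels. With $n$ players, the price of stability can reach order $n^{2/3}$, in both social cost and estimator variance. It drops to a constant if a designer fixes one privacy level and the players decide only whether to take part. We give a short, self-contained proof of this result, including its explicit constants. A single argument covers all three mechanisms of their model, both notions of stability, both performance measures and every privacy-cost regime. It needs no description of the stable coalitions or of the social optimum. The resulting two-sided bounds hold for every cost profile and every $n\ge2$.
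\end{abstract}

\section{Introduction}

Data holders who pool their records can estimate a population mean more accurately than any of them could alone. If the records are sensitive, each holder can add noise before sharing. The noise protects only the player who adds it, while the error falls on the whole group. Players left to themselves therefore add too much noise, and sharing may stop being worthwhile.

Bassily, Donahue, Sen, Zhao and Ziani~\cite{BDSZZ} quantify this effect when privacy costs in a coalition of size $k$ scale as $k^\alpha$, for $\alpha\in[-1,1]$. Their main result \cite[Theorems 4--6]{BDSZZ} compares two decentralized mechanisms with the social optimum. If players choose both their participation and their privacy levels, the price of stability has order $n^{2/3}$ for $\alpha\le-\frac12$, order $n^{(1-2\alpha)/3}$ for $|\alpha|\le\frac12$, and order $1$ for $\alpha\ge\frac12$. If they choose only their participation, it has order $1$ throughout.

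Their proof passes through four lemmas, six claims and three intermediate theorems. It solves the designer's problem, derives exact conditions for each kind of stability, classifies the equilibria of instances with identical costs, and describes the common privacy levels that stabilize a coalition. Each mechanism is then analyzed in three ranges of $\alpha$. How much of this structure does the result need?

We show that it needs only two facts about stability: no member of a stable coalition is worse off than she would be alone, and for the coalition of all players this condition is also sufficient. Upper bounds come from evaluating that one coalition. Lower bounds come from the players' first-order condition and from Jensen's inequality.

\medskip\noindent\textbf{Summary of contributions.}
\begin{itemize}
\item In Section~\ref{sec:rates}, we find the order of the optimal social cost and variance for all three mechanisms at once (Theorem~\ref{thm:rates}), with no case analysis on $\alpha$.
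\item In Section~\ref{sec:pos}, we divide these bounds to obtain the main result of~\cite{BDSZZ}, and we recover its explicit constants (Theorem~\ref{thm:pos}).
\item In Section~\ref{sec:size}, we recover the additional statements about coalition size in \cite[Theorems 1 and 2]{BDSZZ}. The main result does not depend on them.
\end{itemize}
Complete proofs are in the appendices. They invoke no result of~\cite{BDSZZ}.

\subsection{Related work}

\paragraph{Coalitions with endogenous privacy levels.}
The model and the results reproved here are due to Bassily et al.~\cite{BDSZZ}, and theirs is the only earlier proof we know. We retain two of their ingredients: the calculation of the selfish privacy levels, and the use of the grand coalition for upper bounds. Their treatment of partial decentralization also plays upper and lower bounds on the common privacy level against each other. Our Lemma~\ref{lem:tradeoff} extends this idea to arbitrary privacy profiles.

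\paragraph{Estimation as a public good.}
Ioannidis and Loiseau~\cite{IL} study regression with strategically added noise; see also~\cite{GILR}. When privacy costs are proportional to the $p$th power of precision, $p\ge1$, they bound the price of stability by $n^{1/(p+1)}$. The exponent $2/3$ corresponds formally to $p=\frac12$, outside their range. Chessa, Grossklags and Loiseau~\cite{CGL} show that a mandatory minimum precision can improve accuracy even when participation is voluntary. The closest argument to ours is that of Roussillon, Gast, Loiseau and Mertikopoulos~\cite[Theorem 3]{RGLM}. They use a test profile to bound the players' total provision cost, and deduce a lower bound on the estimation error. Our lower bound for the two mechanisms with a designer follows this pattern. In these papers, every player benefits from the estimate whether or not she contributes.

\paragraph{Stability in federated learning.}
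Comparing a player's equilibrium cost with her cost of acting alone is a standard device. Donahue and Kleinberg~\cite{DK} use it in bounding the price of anarchy of a federated learning game.

\paragraph{What is new here.}
Our contribution is the unified proof, which also gives a somewhat stronger statement. The lower bounds for full decentralization in \cite[Theorem 2]{BDSZZ} are established on instances with identical costs and large $n$. Ours hold on every instance, with constants independent of $\alpha$.

\section{Differential Privacy Preliminaries}

A randomized report is \emph{$\epsilon$-differentially private} if changing the underlying data point changes the probability of any event by a factor of at most $e^\epsilon$. For a data point in $[0,1]$, adding Laplace noise of scale $1/\epsilon$ achieves this~\cite{DR}. We use only that this noise has mean zero and variance $2/\epsilon^2$.

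\section{Model}\label{sec:model}

We recall the model of~\cite{BDSZZ}.

\paragraph{Players and outcomes.}
Each of $n\ge2$ players holds an independent sample from a distribution with variance $\sigma^2>0$. Player $i$ has a cost parameter $c_i\in[c_{\min},c_{\max}]$, where $c_{\min}>0$. An \emph{outcome} is either empty, or consists of a coalition $S\subseteq[n]$ of size $k\ge2$ and a privacy level $\epsilon_i>0$ for each member. The set $[n]$ is the \emph{grand coalition}. The members average their noisy reports, which gives an estimator of variance
\[
V=\frac{\sigma^2}{k}+N,\qquad\text{where}\quad N=\frac{2}{k^2}\sum_{i\in S}\frac1{\epsilon_i^2}.
\]

\paragraph{Burdens and social cost.}
Fix $\alpha\in[-1,1]$. A member bears the \emph{burden} $B_i=V+c_ik^\alpha\epsilon_i$, and an outsider bears $\sigma^2$. The \emph{social cost} $\SC$ is the sum of all $n$ burdens. Write $s=\SC/n$, and let $P=\frac1k\sum_{i\in S}c_ik^\alpha\epsilon_i$ be the members' average privacy cost. Then
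\begin{equation}\label{eq:avg}
s=\frac kn\,(V+P)+\Big(1-\frac kn\Big)\sigma^2 .
\end{equation}
For the empty outcome, $V=s=\sigma^2$.

\subsection{Coalition Formation under Full Decentralization}

Each member uses her \emph{selfish level}, the $\epsilon_i$ that minimizes $B_i$. The coalition is \emph{stable} if $B_i\le\sigma^2$ for every member and every outsider $j$ is kept out. The second condition has two versions.
\begin{itemize}
\item \emph{Nash stability:} if $j$ joined at any level while the members kept theirs, her burden would exceed $\sigma^2$.
\item \emph{Robust stability:} at the selfish levels of $S\cup\{j\}$, some player in $S\cup\{j\}$ would have a burden exceeding $\sigma^2$.
\end{itemize}
All our statements and proofs apply to either version.

\subsection{Coalition Formation under Partial Decentralization}

A designer chooses one level $\epsilon$ for all members. The outcome is \emph{stable} if $B_i\le\sigma^2$ for every member, and any outsider who joined at level $\epsilon$ would have a burden exceeding $\sigma^2$.

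\subsection{The Centralized Baseline and the Price of Stability}

Under full centralization, every outcome is \emph{feasible}. Under a decentralized mechanism, the feasible outcomes are the stable ones and the empty one. An \emph{optimal} outcome of a mechanism minimizes $\SC$ among its feasible outcomes. The \emph{prices of stability} $\PoS(\SC)$ and $\PoS(\Var)$ are the values of $\SC$ and $V$ at a decentralized optimum, divided by their values at a centralized optimum.

In~\cite{BDSZZ}, a decentralized mechanism falls back on the empty outcome only when nothing is stable. Since stable outcomes have $s\le\sigma^2$, an optimum in that sense is also one in ours. Our bounds hold for every optimum. Remark~\ref{rem:inf} covers the possibility that the minimum is not attained.

\section{What Do the Three Mechanisms Have in Common?}\label{sec:rates}

Throughout, we use the notation
\[
\beta=\frac{2\alpha-1}{3},\quad \gamma=\frac{2\alpha+1}{3},\quad
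a=\Big(\frac{c_{\min}^2}{2}\Big)^{1/3},\quad
\bar a=\Big(\frac{c_{\max}^2}{2}\Big)^{1/3},\quad
A=\sigma^2+3\bar a .
\]
The first lemma evaluates two particular choices of privacy levels.

\begin{lemma}\label{lem:test}
\leavevmode
\begin{enumerate}
\item There is a common level at which every member of the grand coalition has
$B_i\le\sigma^2/n+3\bar an^\beta\le An^\beta$.
\item At the selfish levels of any coalition of size $k$, every member has
\[
ak^\gamma\le V\le B_i\le\sigma^2/k+2\bar ak^\gamma\le Ak^\gamma .
\]
\end{enumerate}
\end{lemma}

The second lemma holds whoever chooses the levels. It says that noise and privacy cost cannot both be small, and that the social cost controls both.

\begin{lemma}\label{lem:tradeoff}
Every non-empty outcome satisfies the following.
\begin{enumerate}
\item $NP^2\ge4(ak^\beta)^3$, and consequently $N+P\ge3ak^\beta$.
\item If $s\le\sigma^2$, then $V+P\le s$.
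\end{enumerate}
\end{lemma}

Together, the two lemmas determine the performance of every mechanism.

\begin{thm}\label{thm:rates}
Let $\theta=\gamma$ under full decentralization, and let $\theta=\beta$ under partial decentralization or full centralization. Put $r=\min\{1,n^\theta\}$ and $b=\min\{\sigma^2,4a^3/A^2\}$. For every $n\ge2$, every $\alpha\in[-1,1]$ and every cost profile, each optimal outcome satisfies
\[
b\,r\;\le\;V\;\le\;\SC/n\;\le\;A\,r .
\]
\end{thm}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:rates})]
Comparison with the empty outcome and the grand coalition gives $s\le Ar$. Hence $V$ and $P$ are both at most $Ar$. For selfish levels, Lemma~\ref{lem:test} bounds $V$ from below. Otherwise, Lemma~\ref{lem:tradeoff} turns the upper bound on $P$ into a lower bound on $V$.
\end{proof}

Theorem~\ref{thm:rates} contains all the rates for optimal outcomes in \cite[Theorems 1--3]{BDSZZ}. The thresholds $\alpha=\frac12$ and $\alpha=-\frac12$ are the points where $\beta$ and $\gamma$ change sign.

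\section{How Do the Mechanisms Compare?}\label{sec:pos}

The next theorem is the main result of~\cite{BDSZZ}. It includes their Theorems 4--6 and the refinements stated in the accompanying discussion.

\begin{thm}\label{thm:pos}
For every $n\ge2$ and every cost profile, the following hold. The constants in $\Theta(\cdot)$ are $b/A$ and $A/b$, which depend only on $\sigma^2$, $c_{\min}$ and $c_{\max}$.
\begin{enumerate}
\item Under full decentralization, both $\PoS(\SC)$ and $\PoS(\Var)$ are
\[
\begin{cases}
\Theta(n^{2/3}) & \text{if } -1\le\alpha\le-\frac12,\\
\Theta(n^{(1-2\alpha)/3}) & \text{if } -\frac12<\alpha\le\frac12,\\
\Theta(1) & \text{if } \frac12<\alpha\le1 .
\end{cases}
\]
\item Under partial decentralization, both are $\Theta(1)$ for all $\alpha\in[-1,1]$.
\item If $\alpha>\frac12$, then under either mechanism
\[
1\le\PoS(\SC)<\max\Big\{\frac43,\ \frac{2^{1/3}\sigma^2}{3c_{\min}^{2/3}}\Big\}.
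\]
Moreover, $\PoS(\SC)<\frac43$ once $(1+\alpha)(2c_{\min})^{2/3}n^\beta\ge\sigma^2$.
\item If $\alpha<\frac12$ and $n$ is large enough that $An^\beta<\sigma^2$, then under partial decentralization $\PoS(\SC)\le(c_{\max}/c_{\min})^{2/3}$. The inequality is strict unless $c_{\min}=c_{\max}$, in which case both sides equal $1$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:pos})]
For (i) and (ii), divide the bounds of Theorem~\ref{thm:rates}. For (iii) and (iv), apply $N+P\ge3ak^\beta$ to the centralized optimum.
\end{proof}

The exponent $\frac23$ is the difference $\gamma-\beta$. It arises because a selfish member counts the harm from her noise once, while the social cost counts it $k$ times.

\section{Which Coalitions Form?}\label{sec:size}

Theorems 1 and 2 of~\cite{BDSZZ} also describe the sizes of optimal and stable coalitions. We have not needed this information, but it follows from the same estimates (Appendix~\ref{app:size}).

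\begin{claim}\label{clm:central}
Under full centralization:
\begin{enumerate}
\item for $\alpha<\frac12$ and large $n$, the optimal coalition is the grand coalition;
\item for $\alpha=\frac12$, each of $0,2,3,\dots,n$ is the optimal size for a suitable choice of costs;
\item for $\alpha>\frac12$, the optimal size is at most $(\sigma^2/(3a))^{1/\beta}$.
\end{enumerate}
\end{claim}

\begin{claim}\label{clm:selfish}
Under full decentralization, the grand coalition has $an^\gamma\le V\le\SC/n\le An^\gamma$. For large $n$, it is stable if $\alpha<-\frac12$ and unstable if $\alpha>-\frac12$. For $\alpha=-\frac12$, it is stable if $4\bar a\le\sigma^2$ and unstable if $a>\sigma^2$.
\end{claim}

\section{Conclusion and Future Work}

The order of the price of stability in this model is fixed by the players' option to stay out and by the trade-off between noise and privacy cost. Our proofs never use the form of the condition imposed on each outsider, so the theorems hold for any other such condition as well.

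\paragraph{Future work.}
Our constants deteriorate as the interval $[c_{\min},c_{\max}]$ widens. It would be interesting to find the rates when costs are drawn from a heavy-tailed distribution, where the grand coalition may no longer be a good test outcome.

\appendix

\section{Proofs of Results in Section~\ref{sec:rates}}\label{app:rates}

\subsection{Proof of Lemma~\ref{lem:test}}

(i) Take $\epsilon^3=4/(c_{\max}n^{1+\alpha})$. Then $N=2/(n\epsilon^2)=\bar an^\beta$, and each privacy cost is at most $c_{\max}n^\alpha\epsilon=2\bar an^\beta$. Also $\sigma^2/n\le\sigma^2n^\beta$, since $\beta\ge-1$.

\smallskip\noindent
(ii) Member $i$ minimizes the strictly convex function $2/(k^2\epsilon_i^2)+c_ik^\alpha\epsilon_i$, so $\epsilon_i^3=4/(c_ik^{2+\alpha})$. With $a_i=(c_i^2/2)^{1/3}\in[a,\bar a]$, the two terms equal $a_ik^{\gamma-1}$ and $2a_ik^{\gamma-1}$. Summing the first over $S$ gives $ak^\gamma\le N\le\bar ak^\gamma$. The second is at most $\bar ak^\gamma$, since $k\ge2$. Finally $\sigma^2/k\le\sigma^2k^\gamma$, since $\gamma\ge-1$.\qed

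\subsection{Proof of Lemma~\ref{lem:tradeoff}}

(i) Let $\bar\epsilon$ be the members' average level. Jensen's inequality for $x\mapsto x^{-2}$ gives $N\ge2/(k\bar\epsilon^{\,2})$, and $P\ge c_{\min}k^\alpha\bar\epsilon$. Hence
\[
NP^2\ge2c_{\min}^2k^{2\alpha-1}=4(ak^\beta)^3 .
\]
The AM--GM inequality then gives $N+\frac P2+\frac P2\ge3(NP^2/4)^{1/3}\ge3ak^\beta$.

\smallskip\noindent
(ii) By~\eqref{eq:avg} and $s\le\sigma^2$, we have $k(V+P)=ns-(n-k)\sigma^2\le ks$.\qed

\subsection{Proof of Theorem~\ref{thm:rates}}

\paragraph{Upper bound.}
The empty outcome is feasible, so an optimum has $s\le\sigma^2$. If $An^\theta\le\sigma^2$, take the grand coalition at the levels of Lemma~\ref{lem:test}: selfish levels under full decentralization, and the common level otherwise. All its burdens are at most $An^\theta\le\sigma^2$ and it has no outsiders, so it is feasible. In every case, therefore,
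\begin{equation}\label{eq:upper}
s\le\min\{\sigma^2,An^\theta\}\le Ar .
\end{equation}

\paragraph{Remaining inequalities.}
If the optimum is empty, then $V=s=\sigma^2\ge br$. Otherwise, Lemma~\ref{lem:tradeoff}(ii) gives $V+P\le s\le Ar$. Also $k^\theta\ge r$, because $k^\theta$ lies between $1$ and $n^\theta$. Under full decentralization, Lemma~\ref{lem:test}(ii) gives $V\ge ar\ge br$, where $b\le a$ because $A\ge2a$. Under the other two mechanisms, Lemma~\ref{lem:tradeoff}(i) gives
\[
V\ge N\ge\frac{4(ar)^3}{P^2}\ge\frac{4(ar)^3}{(Ar)^2}\ge br .
\]
This proves the theorem.\qed

\begin{remark}\label{rem:inf}
Optima exist under full decentralization, where there are finitely many outcomes. They also exist under full centralization, since $\SC\to\infty$ as any level tends to $0$ or $\infty$. Under partial decentralization, the set of stable levels need not be closed. If the infimum of $\SC$ is not attained, it lies strictly below the cost of the empty outcome and of any feasible test outcome. We use optimality for this mechanism only in comparisons with those outcomes. Theorems~\ref{thm:rates} and~\ref{thm:pos} then hold for every stable outcome whose cost is close enough to the infimum.
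\end{remark}

\section{Proofs of Results in Section~\ref{sec:pos}}\label{app:pos}

\subsection{Proof of Theorem~\ref{thm:pos}: the orders}

By Theorem~\ref{thm:rates}, under full decentralization both prices of stability lie between $(b/A)R$ and $(A/b)R$, where
\[
R=\frac{\min\{1,n^\gamma\}}{\min\{1,n^\beta\}} .
\]
In the three ranges of (i), $R$ equals $n^{\gamma-\beta}=n^{2/3}$, then $n^{-\beta}=n^{(1-2\alpha)/3}$, then $1$. Under partial decentralization the same bounds hold with $R=1$, which is (ii).\qed

\subsection{Proof of Theorem~\ref{thm:pos}: the explicit constants}

Let $s$ and $k$ refer to the centralized optimum. Then $1\le\PoS(\SC)\le\sigma^2/s$. If this optimum is empty, then $\PoS(\SC)=1$ and (iii) and (iv) hold. Otherwise put $t=k/n$. By~\eqref{eq:avg} and Lemma~\ref{lem:tradeoff}(i),
\begin{equation}\label{eq:lower}
s\ge\sigma^2/n+t\cdot3ak^\beta+(1-t)\sigma^2 .
\end{equation}

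\noindent
(iii) Here $0<\beta\le\frac13$. Lemma~\ref{lem:tradeoff} gives $s\ge V+P>3a$, so
\[
\PoS(\SC)<\frac{\sigma^2}{3a}=\frac{2^{1/3}\sigma^2}{3c_{\min}^{2/3}} .
\]
The additional condition on $n$ reads $3a(1+\beta)n^\beta\ge\sigma^2$. Under it, \eqref{eq:lower} and Bernoulli's inequality $t^{1+\beta}\ge1-(1+\beta)(1-t)$ give
\[
\frac{s}{\sigma^2}>\frac{t^{1+\beta}}{1+\beta}+1-t\ge\frac1{1+\beta}\ge\frac34 .
\]

\noindent
(iv) Here $\beta<0$ and $An^\beta<\sigma^2$, so both $3ak^\beta$ and $\sigma^2$ are at least $3an^\beta$. Thus \eqref{eq:lower} gives $s\ge\sigma^2/n+3an^\beta$. The outcome of Lemma~\ref{lem:test}(i) is stable, so
\[
\PoS(\SC)\le\frac{\sigma^2/n+3\bar an^\beta}{\sigma^2/n+3an^\beta}\le\frac{\bar a}{a}=\Big(\frac{c_{\max}}{c_{\min}}\Big)^{2/3}.
\]
The second inequality is strict when $a<\bar a$.\qed

\section{Proofs of Results in Section~\ref{sec:size}}\label{app:size}

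\subsection{Proof of Claim~\ref{clm:central}}

For a non-empty outcome, put $q_i=2/(k\epsilon_i^2)+c_ik^\alpha\epsilon_i$. These numbers have average $\bar q=N+P$, and
\[
\SC=(n+1)\sigma^2+\sum_{i\in S}(q_i-\sigma^2).
\]

\noindent
(i) Let $\rho=c_{\max}/c_{\min}$, and take $n$ so large that $(1+2\rho)An^\beta<\sigma^2$. By~\eqref{eq:upper} the optimum is non-empty, and Lemma~\ref{lem:tradeoff}(ii) gives $\bar q\le s\le An^\beta$. Suppose there is an outsider. Admit her at the level of a member $i$ with $q_i\le\bar q$, and keep all other levels. Since $\alpha\le1$, each old $q_\ell$ is multiplied by at most $1+1/k$, so their sum grows by at most $\bar q$. The newcomer's term is at most $(1+1/k)\rho q_i\le2\rho\bar q$. The social cost therefore changes by at most $(1+2\rho)\bar q-\sigma^2<0$, contradicting optimality.

\smallskip\noindent
(ii) For $\alpha=\frac12$, the AM--GM inequality shows that the minimum of $q_i$ over $\epsilon_i$ is $3(c_i^2/2)^{1/3}$, for every $k$. Choose costs that make this value $\sigma^2/4$ for $m$ players and $2\sigma^2$ for the rest. If $m\ge2$, those $m$ players form the unique best coalition, at cost $(n+1-\frac34m)\sigma^2<n\sigma^2$. If $m=0$, every coalition costs more than the empty outcome.

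\smallskip\noindent
(iii) By Lemma~\ref{lem:tradeoff}, a non-empty optimum has $3ak^\beta\le s\le\sigma^2$, and here $\beta>0$.\qed

\subsection{Proof of Claim~\ref{clm:selfish}}

By Lemma~\ref{lem:test}(ii), every member of the grand coalition has
\[
an^\gamma\le V\le B_i\le\sigma^2/n+2\bar an^\gamma\le An^\gamma .
\]
Averaging over $i$ gives the first assertion. The grand coalition is stable exactly when all $B_i\le\sigma^2$. As $n\to\infty$, the upper bound tends to $0$ if $\gamma<0$, and the lower bound tends to $\infty$ if $\gamma>0$. If $\gamma=0$, then $a\le B_i\le\sigma^2/2+2\bar a$, which gives the last assertion.\qed

\end{document}
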